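# A Short Proof that Removable Orders Are the Sparsest Orders of a Maximal Ancestral Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Mokhtarian, Khorasani, Etesami and Kiyavash on removable orders (r-orders) of a maximal ancestral graph (MAG). It states that eliminating the variables along an order recovers the skeleton exactly when that order is an r-order, so that r-orders are precisely the orders producing the fewest edges. The original proof passes through latent projections and depends on the marginalization theorem for ancestral graphs. Ours starts from the definition of m-separation and uses neither. We express m-separation as ordinary disconnection in a pruned graph, and reroute both halves of a path through the eliminated variable to a single child of that variable.

## 1 Introduction

When some variables of a causal system are hidden, the conditional independencies (CIs) among the observed ones can be represented by a MAG $\mathcal G$. One way to learn its skeleton is to fix an order, join the first variable to every variable from which it cannot be separated, discard it, and repeat. Discarding a variable may destroy all the separating sets of a later pair, so a bad order produces spurious edges.

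Mokhtarian et al. (2023, Theorems 1 and 2) showed that the orders producing no spurious edge are exactly the r-orders. This justifies the edge count as a score for searching over orders. The hard step is to pass from *one* surviving separating set for each non-adjacent pair to the preservation of *all* m-separation relations. Their proof delegates this step to Proposition 1 of Akbari et al. (2021), which compares an induced subgraph with a latent projection. That proposition relies in turn on the theorem that latent projection preserves m-separation (Richardson and Spirtes 2002, Theorem 4.18).

This note makes two contributions.

1. We prove the hard step directly (Proposition 1). The argument chooses one child of the eliminated variable and one vertex on each half of a path. It constructs no latent projection, and it needs no case distinction on whether the eliminated variable is a collider.
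2. We deduce both theorems at full strength (Theorems 1 and 2). The invariance of r-orders under Markov equivalence then needs no separate argument (Corollary 1).

No external result is used in any proof.

### 1.1 Related Work

Removable variables were introduced for directed acyclic graphs (DAGs) by Mokhtarian et al. (2021) and for MAGs by Akbari et al. (2021). Mokhtarian et al. (2024) give a unified account. These are the closest earlier works. The equivalence of (a) and (c) in our Proposition 1 is Theorem 1 of Akbari et al. (2021), restricted to graphs without undirected edges, and the configuration in (c) is theirs. As we recall, this line of work also chooses a last child of a removable variable, in order to bound its Markov boundary.

For DAGs, the agreement of a marginal independence model with that of an induced subgraph is also studied under the name of collapsibility (Xie and Geng 2009). Heng, Sun and Guo (2026) characterize it by the absence of inducing paths, which covers the DAG case of the equivalence of (a) and (b).

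Lemma 1 is the pruning test for d-separation of Darwiche (2009, Chapter 4), stated for ancestral graphs. What we add is the rerouting argument inside the pruned graph, and the resulting short derivation of the theorems.

## 2 Preliminary and Problem Description

We follow the conventions of Mokhtarian et al. (2023). A graph $\mathcal G$ has a finite vertex set $\mathbf V$, directed edges ($\to$) and bidirected edges ($\leftrightarrow$). Vertices joined by an edge are *neighbors*, and the *skeleton* is the undirected graph of neighboring pairs. We write $\mathcal G[\mathbf S]$ for the subgraph induced on $\mathbf S$, and $\mathcal G-X$ for $\mathcal G[\mathbf V\setminus\{X\}]$. Parents and ancestors are denoted by $\mathit{Pa}$ and $\mathit{Anc}$, and each vertex counts as its own ancestor. A path has distinct vertices and may traverse edges in either direction. Two vertices are *connected* if some path joins them.

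The graph is *ancestral* if it has no directed cycle and no edge $U\leftrightarrow U'$ with $U\in\mathit{Anc}(U')$. In such a graph, each pair of vertices carries at most one edge, and

$$
U\to T\to U' \text{ with } U,U' \text{ neighbors}\quad\Longrightarrow\quad U\to U'. \tag{1}
$$

An interior vertex of a path is a *collider* if both of its path edges have an arrowhead at it, and a *non-collider* otherwise. A *query* is a triple $q=(Y,W,\mathbf Z)$ with $Y\ne W$ and $\mathbf Z\subseteq\mathbf V\setminus\{Y,W\}$. A path between $Y$ and $W$ is *blocked* by $\mathbf Z$ if it has a non-collider in $\mathbf Z$ or a collider outside $\mathit{Anc}_{\mathcal G}(\mathbf Z\cup\{Y,W\})$. When every such path is blocked, $\mathbf Z$ *m-separates* $Y$ and $W$, written $(Y\perp W\mid\mathbf Z)_{\mathcal G}$.

A *MAG* is an ancestral graph in which any two non-neighbors are m-separated by some set. MAGs with the same m-separations are *Markov equivalent*.

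**Definition 1 (removable variable).** A vertex $X$ is *removable* in a MAG $\mathcal G$ if, for every query $(Y,W,\mathbf Z)$ not involving $X$,

$$
(Y\perp W\mid\mathbf Z)_{\mathcal G}\iff(Y\perp W\mid\mathbf Z)_{\mathcal G-X}.
$$

**Definition 2 (r-order).** For an order $\pi=(X_1,\dots,X_n)$ of $\mathbf V$, put $\mathbf V_t=\{X_t,\dots,X_n\}$. The order is an *r-order* if $X_t$ is removable in $\mathcal G[\mathbf V_t]$ for every $t$. The set of r-orders is $\Pi^r(\mathcal G)$.

### 2.1 Problem Description

Let the MAG $\mathcal G$ be faithful to a distribution $P_{\mathbf V}$, meaning that its m-separations coincide with the CIs of $P_{\mathbf V}$. Assume that the data suffice to decide these CIs.

Given $\pi$, Algorithm 1 of Mokhtarian et al. (2023) builds an undirected graph $\mathcal G^\pi=(\mathbf V,\mathbf E^\pi)$. At step $s$, it joins $X_s$ to each later variable that no conditioning set within $\mathbf V_s$ makes independent of $X_s$. By faithfulness, for $s<t$,

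$$
\{X_s,X_t\}\notin\mathbf E^\pi\iff (X_s\perp X_t\mid\mathbf Z)_{\mathcal G}\ \text{ for some }\mathbf Z\subseteq\mathbf V_s\setminus\{X_s,X_t\}. \tag{2}
$$

The distribution plays no further role, so we take (2) as the definition of $\mathcal G^\pi$ for an arbitrary MAG. The problem is to determine when $\mathcal G^\pi$ is the skeleton of $\mathcal G$.

## 3 Removable Variables: m-Separation vs Connectivity

This section turns m-separation into a connectivity question and applies that view to the removal of one variable. Complete proofs are in the appendix.

### 3.1 The Pruned Graph

**Definition 3 (pruned graph).** For a query $q=(Y,W,\mathbf Z)$, let $\mathcal G_q$ be the graph obtained from $\mathcal G[\mathit{Anc}_{\mathcal G}(\mathbf Z\cup\{Y,W\})]$ by deleting every directed edge whose tail is in $\mathbf Z$.

**Lemma 1.** *In an ancestral graph $\mathcal G$, $(Y\perp W\mid\mathbf Z)_{\mathcal G}$ holds if and only if $Y$ and $W$ are not connected in $\mathcal G_q$.*

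If $Y,W\in\mathbf S\subseteq\mathbf V$, the pruned graph of $\mathcal G[\mathbf S]$ for $(Y,W,\mathbf Z\cap\mathbf S)$ is a subgraph of $\mathcal G_q$. Hence

$$
(Y\perp W\mid\mathbf Z)_{\mathcal G}\quad\Longrightarrow\quad(Y\perp W\mid\mathbf Z\cap\mathbf S)_{\mathcal G[\mathbf S]}. \tag{3}
$$

In particular, induced subgraphs of MAGs are MAGs.

### 3.2 Removing One Variable

**Proposition 1.** *For a vertex $X$ of a MAG $\mathcal G$, the following are equivalent.*

- **(a)** *$X$ is removable.*
- **(b)** *Any two non-neighbors in $\mathbf V\setminus\{X\}$ are m-separated in $\mathcal G$ by a set not containing $X$.*
- **(c)** *If $(C,X,U_1,\dots,U_i)$, $i\ge1$, is a path on which $X\to C$ and each of $U_1,\dots,U_{i-1}$ is a collider and a parent of $C$, then $U_i$ and $C$ are neighbors.*

Only (c) ⇒ (a) takes work. We pick a last child $C$ of $X$ in the pruned graph and connect each endpoint of the query to $C$ without using $X$. Since ordinary connectivity is transitive, it does not matter whether the two routes intersect, or which arrowheads meet at $C$.

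## 4 Cost of an Order

Applying Proposition 1 at each position of an order gives the main theorem.

**Theorem 1.** *Let $\mathcal G$ be a MAG and $\pi$ an order of its vertices.*

1. *$\mathcal G^\pi$ contains the skeleton of $\mathcal G$.*
2. *$\mathcal G^\pi$ equals the skeleton of $\mathcal G$ if and only if $\pi\in\Pi^r(\mathcal G)$.*

Define the cost of $\pi$ to be $|\mathbf E^\pi|$. Once r-orders are known to exist, Theorem 1 identifies the cheapest orders.

**Theorem 2 (consistency).** *For every MAG $\mathcal G$,*

$$
\operatorname*{arg\,min}_{\pi}|\mathbf E^\pi|=\Pi^r(\mathcal G).
$$

By (2), the cost depends on $\mathcal G$ only through its m-separations. Proposition 2 of Mokhtarian et al. (2023) follows at once.

**Corollary 1.** *Markov equivalent MAGs have the same r-orders.*

## 5 Conclusion, Limitations, Future Work

The consistency of the edge-count score reduces to one rerouting step in a pruned graph. Like the original theorems, our statements assume correct CI decisions and concern MAGs with directed and bidirected edges only. We have not treated the undirected edges that arise from selection bias. Adapting the rerouting step to them is a natural next question.

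## Appendix: Technical Proofs

### Proof of Lemma 1

Put $\mathbf A=\mathit{Anc}_{\mathcal G}(\mathbf Z\cup\{Y,W\})$. We show that a path between $Y$ and $W$ is unblocked exactly when it lies in $\mathcal G_q$.

Suppose the path lies in $\mathcal G_q$. Its colliders are in $\mathbf A$. Each non-collider is the tail of a directed edge of the path, so it is not in $\mathbf Z$. Thus the path is unblocked.

Suppose the path is unblocked. From any of its vertices, follow directed edges of the path forward for as long as possible. This ends at a collider or an endpoint, hence in $\mathbf A$, so the starting vertex is in $\mathbf A$ too. The tail of any directed edge of the path is a non-collider or an endpoint, so it is not in $\mathbf Z$. Thus the path lies in $\mathcal G_q$. ∎

### Proof of Proposition 1

**(a) ⇒ (b).** Two non-neighbors have a separating set in the MAG $\mathcal G-X$. By (a), it also separates them in $\mathcal G$.

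**(b) ⇒ (c).** The only non-collider of the path is $X$, and all its colliders are parents of the endpoint $C$. So no set avoiding $X$ blocks it. By (b), its endpoints are neighbors.

**(c) ⇒ (a).** Fix a query $q=(Y,W,\mathbf Z)$ not involving $X$, and write $\mathcal K=\mathcal G_q$.

By (c) with $i=1$ and by (1), $U\to X\to U'$ implies $U\to U'$. So a directed path between vertices other than $X$ can always skip $X$, and therefore $(\mathcal G-X)_q=\mathcal K-X$. By Lemma 1, it suffices to show that if a path of $\mathcal K$ joins $Y$ and $W$ through $X$, then $Y$ and $W$ are connected in $\mathcal K-X$.

In that case $X$ is an ancestor of $\mathbf Z\cup\{Y,W\}$ but not a member of it, so some child of $X$ lies in $\mathcal K$. Let $C$ be the last such child in a topological order of the directed edges of $\mathcal G$. We show that $Y$ is connected to $C$ in $\mathcal K-X$. By symmetry so is $W$, which will finish the proof.

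Let $(X=U_0,U_1,\dots,U_k=Y)$ be a path in $\mathcal K$. If it contains $C$, we are done. Otherwise, let $i\ge1$ be the least index with

$$
U_i\notin\mathbf Z\cap\mathit{Pa}_{\mathcal G}(C).
$$

It exists because $Y\notin\mathbf Z$. The vertices $U_1,\dots,U_{i-1}$ are parents of $C$. They are also colliders, since no directed edge of $\mathcal K$ has its tail in $\mathbf Z$. By (c), $U_i$ and $C$ are neighbors in $\mathcal G$.

Suppose $C\to U_i$. Then $U_{i-1}\to C\to U_i$, so $U_{i-1}\to U_i$ by (1). This edge is on our path in $\mathcal K$, so $U_{i-1}\notin\mathbf Z$, which forces $i=1$. But then $U_1$ is a child of $X$ in $\mathcal K$ that comes after $C$, a contradiction.

Hence either $U_i\leftrightarrow C$ or $U_i\to C$, and in the second case $U_i\notin\mathbf Z$ by the choice of $i$. In both cases the edge belongs to $\mathcal K$. So $(C,U_i,\dots,U_k)$ is a path from $C$ to $Y$ in $\mathcal K-X$. ∎

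### Proof of Theorem 1

**1.** A path consisting of one edge cannot be blocked. By (2), every pair of neighbors is in $\mathbf E^\pi$.

**2.** *Sufficient part.* Let $\pi$ be an r-order, and let $X_s,X_t$ be non-neighbors with $s<t$. Some $\mathbf Z\subseteq\mathbf V_s$ separates them in the MAG $\mathcal G[\mathbf V_s]$. By the removability of $X_{s-1},\dots,X_1$ in turn, $\mathbf Z$ separates them in $\mathcal G$. So $\{X_s,X_t\}\notin\mathbf E^\pi$ by (2). Together with part 1, this shows that $\mathcal G^\pi$ is the skeleton.

*Necessary part.* Let $\mathcal G^\pi$ be the skeleton, and fix a position $r$. By (2), any two non-neighbors $X_s,X_t$ with $r<s<t$ are separated in $\mathcal G$ by some $\mathbf Z\subseteq\mathbf V_s\subseteq\mathbf V_r\setminus\{X_r\}$. By (3), $\mathbf Z$ also separates them in $\mathcal G[\mathbf V_r]$. Thus $X_r$ satisfies condition (b) of Proposition 1 in the MAG $\mathcal G[\mathbf V_r]$, and is removable there. As $r$ was arbitrary, $\pi$ is an r-order. ∎

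### Proof of Theorem 2

A vertex with no children satisfies condition (c) of Proposition 1 vacuously, so it is removable. Every nonempty MAG has such a vertex by acyclicity, and deleting these vertices one at a time yields an r-order.

By Theorem 1, $|\mathbf E^\pi|$ is at least the number of edges of $\mathcal G$, with equality exactly for r-orders. Since an r-order exists, this bound is attained, and the minimizers are exactly the r-orders. ∎
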